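# The cost of score scaling for spline estimators of functional semiparametric additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional semiparametric additive models are fitted by mapping each standardized principal component score into $[0,1]$ with a distribution function and penalizing a Sobolev norm of order $\ell$. Sang, Lockhart and Cao obtained the rate $n^{-\ell/(2\ell+1)}$ in empirical norm when the true components have finite Sobolev norm. This condition excludes the functional linear model, and we show that the rate fails there. Let the response be linear in a fixed number of known, independent scores. With the usual Gaussian scaling and the best possible tuning, the exact rate for every $\ell$ is $(n\log n)^{-1/4}$ for Gaussian scores, and $(\log n)^{-(\nu-2)/4}$ for Student scores with $\nu>4$ degrees of freedom. For Gaussian scores, and for Student scores with $\nu>4\ell$, no fixed scaling with a continuous positive density restores $n^{-\ell/(2\ell+1)}$. In these two cases we find the best exponent over all such scalings and attain it up to a logarithmic factor. An example with Student scores shows that the estimated scalar effect can converge no faster than a power of $1/\log n$. The lower bounds concern penalized spline estimators, including the COSSO, rather than all estimators.

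*MSC:* 62G08

*Keywords:* COSSO; Functional linear model; Functional principal component analysis; Lower bound; Smoothing spline

## 1. Introduction

The functional linear model expresses a scalar response as a linear combination of the functional principal component (FPC) scores of a random curve. Müller and Yao [10] replaced each linear term by a smooth function. Zhu et al. [20] scaled the scores to $[0,1]$ and estimated the components by the COSSO of Lin and Zhang [8]. Sang et al. [15] added scalar covariates and presented the resulting functional semiparametric additive model (FSAM) as an extension of the partial functional linear model of Shin [16]. For known scores, they proved the rate $n^{-\ell/(2\ell+1)}$ for both the regression function and the scalar effects. Wong et al. [18] treated multivariate curves and a growing number of estimated scores.

The scaling looks like a harmless change of variables. The Gaussian distribution function $\Phi$ is used in [15], with the remark that others would also serve. However, smoothness is assumed after scaling. A linear effect of a score then becomes a multiple of $\Phi^{-1}$, which is unbounded and so has infinite Sobolev norm. The theory therefore omits the model that the FSAM is meant to extend. We ask whether better tuning or a better scaling can close this gap.

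Lower bounds for smoothing splines have a long history. Rice and Rosenblatt [13] showed that boundary behavior can determine their rate, and Rice [12] showed that smoothing bias can dominate the error of the linear coefficient in a partial spline. Lou et al. [9] gave a lower bound for a sparse additive estimator under a linear truth and an orthogonal design. For kernel ridge regression, Zhang et al. [19] studied optimality over misspecified classes, and Li et al. [7] proved a saturation bound for very smooth targets.

The closest work is that of Li et al. [6], who found the exact order of the prediction risk of kernel ridge regression at a fixed target. They consider a single deterministic penalty that is a power of $n$. They also assume an embedding condition and exact power laws for the eigenvalues and the coefficients of the target. The exponent $1/4$ below is the one their formula gives for a target with half a derivative. Their assumptions do not cover our logarithmic factors and rates, several data-dependent penalties, or an arbitrary scaling. Uniform comparisons of loss and risk for one-parameter families of smoothers go back to Li [5] and Kneip [4].

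We obtain three results, for a fixed number of independent Gaussian or Student scores. First, for known scores and the Gaussian scaling, we determine the exact rate under a linear model. The lower bound holds even if each component has its own penalty, chosen with knowledge of both the data and the truth. Second, for known scores that are Gaussian or Student with $\nu>4\ell$, we determine the best exponent over all fixed scalings with a continuous positive density. None of these scalings attains the rate of [15]. Third, we give an example with one Student score, known or estimated, in which the scalar effect has a logarithmic bias for all penalties above any given negative power of $n$.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Model and estimation method

### 2.1. Functional semiparametric additive model

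Let $\xi_1,\xi_2,\ldots$ be the FPC scores of a random curve, with variances $\lambda_1,\lambda_2,\ldots$. Fix $d$, and put $x_j=\xi_j/\sqrt{\lambda_j}$ for $j\le d$. Let $\boldsymbol z\in\mathbb R^p$ be a vector of scalar covariates. We observe $n$ independent copies of $(\boldsymbol x,\boldsymbol z,y)$, where $y=g_0(\boldsymbol x,\boldsymbol z)+\epsilon$. Unless stated otherwise,

$$g_0(\boldsymbol x,\boldsymbol z)=b_0+\sum_{j=1}^d\beta_jx_j+\boldsymbol z^\top\boldsymbol\alpha_0,\qquad \boldsymbol\beta\ne\boldsymbol 0. \tag{1}$$

This is the model of [16] with a slope function in the span of the first $d$ eigenfunctions.

A *scaling function* is a distribution function $\Psi$ with a continuous positive density on $\mathbb R$. It does not depend on $n$. The scaled scores are $\zeta_j=\Psi(x_j)$.

Let $H$ be the Sobolev space of integer order $\ell\ge1$ on $[0,1]$, with seminorm

$$|f|_H^2=\sum_{k=1}^{\ell-1}\Big(\int_0^1f^{(k)}\Big)^2+\int_0^1\big(f^{(\ell)}\big)^2 \tag{2}$$

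and associated bilinear form $\langle\cdot,\cdot\rangle_H$. On $\bar H=\{f\in H:\int f=0\}$ this is the norm used in [15]. The FSAM is the class $\mathscr G$ of functions

$$g=b+\sum_{j=1}^df_j(\zeta_j)+\boldsymbol z^\top\boldsymbol\alpha,\qquad b\in\mathbb R,\quad f_j\in\bar H,\quad \boldsymbol\alpha\in\mathbb R^p .$$

### 2.2. Estimation method

Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. In these expressions a function stands for its vector of sample values. The FSAM-COSSO estimator of [15] is any

$$\hat g_n\in\arg\min_{g\in\mathscr G}\big\{\|y-g\|_n^2+\tau^2J(g)\big\},\qquad J(g)=\sum_{j=1}^d|f_j|_H. \tag{3}$$

We place it in a larger family. For $w\in(0,\infty]^d$, let

$$\hat g_w\in\arg\min_{g\in\mathscr G}\Big\{\|y-g\|_n^2+\sum_{j=1}^dw_j|f_j|_H^2\Big\}, \tag{4}$$

where $w_j=\infty$ forces $f_j=0$. Let $\hat{\boldsymbol\alpha}_w$ be the corresponding coefficient of $\boldsymbol z$.

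Comparing first-order conditions shows that a solution of (3) solves (4) with $w_j=\tau^2/(2|\hat f_j|_H)$; see also Lemma 2 of [8]. The same argument applies to the adaptive COSSO [17].

### 2.3. Tuning parameter selection

To treat all tuning rules at once, we study

$$D_n=\inf_{w\in(0,\infty]^d}\|\hat g_w-g_0\|_n . \tag{5}$$

The infimum is taken after the data are observed. A lower bound for $D_n$ thus applies to (3) and (4) under cross-validation, generalized cross-validation or any other rule.

## 3. Asymptotic properties

We use the following conditions.

(C.1) The error $\epsilon$ is independent of $(\boldsymbol x,\boldsymbol z)$ and sub-Gaussian, with mean $0$ and variance $\sigma^2>0$.

(C.2) The vector $\boldsymbol z$ is bounded, and $\mathrm E\{\mathrm{var}(\boldsymbol z\mid\boldsymbol x)\}$ is positive definite. The case $p=0$ is allowed.

(C.3) The scores $x_1,\ldots,x_d$ are independent with a common law $F$. This law is either $\mathcal N(0,1)$ or the Student law with $\nu>4$ degrees of freedom, rescaled to variance one.

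These conditions imply Assumptions (A.1)–(A.4) of [15]. The only hypothesis of [15] on the model that we give up is that the scaled components lie in $H$.

**Theorem 1.** *Assume (1) and (C.1)–(C.3), and let $\Psi=\Phi$. Put*

$$r_n=\begin{cases}(n\log n)^{-1/4}&\text{for Gaussian scores},\\ (\log n)^{-(\nu-2)/4}&\text{for Student scores}.\end{cases}$$

*For every $\ell\ge1$, the following hold.*

(i) *There is $c>0$ such that $\Pr(D_n\ge cr_n)\to1$.*

(ii) *There is a deterministic sequence $\tau_n$ for which $\|\hat g_n-g_0\|_n=O_P(r_n)$.*

The next theorem determines how much can be gained by changing the scaling. Let $\Psi_*$ be the scaling function with quantile function

$$Q_*(u)=e^{1/(1-u)}-e^{1/u},\qquad 0<u<1.$$

**Theorem 2.** *Assume (1) and (C.1)–(C.3), with $\nu>4\ell$ in the Student case. Let $\gamma=1$ for Gaussian scores and $\gamma=1-2/\nu$ for Student scores, and put $s_n=n^{-\ell\gamma/(2\ell\gamma+1)}$.*

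(i) *For every scaling function $\Psi$, there is a sequence of sample sizes along which $D_n/s_n\to\infty$ in probability. In particular, $D_n$ is not $O_P\{n^{-\ell/(2\ell+1)}\}$.*

(ii) *For $\Psi=\Psi_*$, there is a deterministic sequence $\tau_n$ for which $\|\hat g_n-g_0\|_n=O_P(s_n\log n)$.*

For example, let $\ell=2$, so that the rate in [15] is $n^{-2/5}$. For Student scores with $\nu=10$, the Gaussian scaling gives $(\log n)^{-2}$. The scaling $\Psi_*$ gives $n^{-8/21}\log n$, and no scaling function gives $n^{-8/21}$.

The loss also reaches the parametric part.

**Theorem 3.** *Let $d=p=1$ and $\Psi=\Phi$. Let $x$ be a Student score as in (C.3), and assume (C.1). Suppose that*

$$z=q(x)+z^\star,\qquad y=q(x)+\alpha_0z+\epsilon,$$

*where $z^\star$ is bounded, centered, nondegenerate and independent of $x$. Take either $q(x)=x$ and $a=(\nu-2)/2$, or $q(x)=\arctan x$ and $a=(\nu+2)/2$. Then for every $A>0$ there is $c>0$ such that*

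$$\Pr\Big\{\inf_{w\ge n^{-A}}(\hat\alpha_w-\alpha_0)\ge c(\log n)^{-a}\Big\}\to1 .$$

*The same holds for the estimator (3), uniformly over $\tau\ge n^{-A}$.*

*Both conclusions remain true if the fit uses estimated scores $\hat x_i$, provided that $\|\hat x-x\|_n=O_P(n^{-\delta})$ for some $\delta>0$ and that $(x_i,\hat x_i)_{i\le n}$ is independent of $(z_i^\star,\epsilon_i)_{i\le n}$.*

For $q(x)=x$ the model is linear, but $z$ is unbounded. For $q=\arctan$, Assumptions (A.1)–(A.4) of [15] all hold, and the effect of the score is analytic and bounded, with bounded derivatives of every order.

For the regression function there is a simple remedy. It uses the familiar device of separating linear and nonlinear parts, as in [9].

**Corollary 1.** *Assume (C.1) and (C.3), and let $\Psi$ be any scaling function. Let $g_0$ be the sum of a function of the form (1) and a fixed element of $\mathscr G$. If $x_1,\ldots,x_d$ are appended to $\boldsymbol z$ in (3), then $\|\hat g_n-g_0\|_n=O_P\{n^{-\ell/(2\ell+1)}\}$ for a suitable deterministic $\tau_n$.*

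## 4. Conclusions and discussions

The scaling function is a substantive part of the FSAM. The map $\Phi$ sends all scores larger than $T$ into an interval of length at most $e^{-T^2/2}$. With a penalty of polynomial size, the fitted spline is therefore almost constant beyond a multiple of $\sqrt{\log n}$. Student scores keep a logarithmic share of their variance in that region, which explains their rate. For Gaussian scores, a penalty small enough to follow $\Phi^{-1}$ near the endpoints overfits the interior. The simulations in [15] use components that are smooth in the scaled scores, so neither effect arises there.

Our bounds are not minimax bounds: least squares on the raw scores estimates (1) at the rate $n^{-1/2}$. Theorems 1 and 2 use true scores and the empirical norm, as does the theory in [15], so the loss is not caused by estimating the principal components. We have not extended these two theorems to estimated or dependent scores. Theorem 2(i) is asserted only along a sequence of sample sizes, and it does not cover scalings that change with the sample.

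## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They may depend on the model, $\ell$ and $\Psi$, but not on $n$, $t$ or $w$. "With high probability" means with probability tending to one. For $0<t\le1$ we always write

$$N=t^{-1/(2\ell)} .$$

Put $J_2(g,g')=\sum_j\langle f_j,f_j'\rangle_H$ and $J_2(g)=J_2(g,g)^{1/2}$, so that $J_2\le J\le\sqrt d\,J_2$.

### A.1. Preliminaries

We use two published inequalities.

*Oliveira's inequality* ([11], Lemma 1 and the remark after it). Let $U_i$ be i.i.d. in a separable Hilbert space, with $\|U_1\|\le M$ almost surely and $\|\mathrm E(U_1\otimes U_1)\|_{\rm op}\le1$. Then

$$\Pr\Big\{\Big\|\frac1n\sum_iU_i\otimes U_i-\mathrm E(U_1\otimes U_1)\Big\|_{\rm op}\ge\frac12\Big\}\le4n^2e^{-n/(80M^2)} .$$

*The Hanson–Wright inequality* ([14], Theorem 1.1). Under (C.1), for a fixed matrix $G$ with Frobenius norm $\|G\|_{\rm F}$ and for $u>0$,

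$$\Pr(|\epsilon^\top G\epsilon-\sigma^2\,\mathrm{tr}\,G|>u)\le2\exp\{-c\min(u^2/\|G\|_{\rm F}^2,\ u/\|G\|_{\rm op})\}.$$

Repeated use of the Poincaré inequality in (2) gives $\|f'\|_{L^2}\le C|f|_H$. Hence

$$|f(u)-f(v)|\le C|u-v|^{1/2}|f|_H. \tag{6}$$

**The sample smoother.** The fitted values in (4) are $S_wy$ for a matrix $S_w$ that depends only on $w$ and the covariates. We write $S_t$ when all weights equal $t$.

If the response vector is $v$, the residual $r=(I-S_w)v$ is orthogonal to the constant vector and to the scalar covariates. The fitted components $f_j^v$ satisfy

$$\langle f_j^v,f\rangle_H=w_j^{-1}\langle r,f(\zeta_j)\rangle_n,\qquad f\in H. \tag{7}$$

Let $\Pi$ project onto the orthogonal complement of the constant vector and the scalar covariates. Let $R_j$ be $n^{-1}$ times the kernel matrix of $\bar H$ at $\zeta_{1j},\ldots,\zeta_{nj}$. Then (7) gives

$$I-S_w=\Pi\Big(I+\sum_jw_j^{-1}\Pi R_j\Pi\Big)^{-1}\Pi .$$

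Thus $S_w$ is symmetric and $0\preceq S_w\preceq I$. The kernel is bounded, so $\|R_j\|_{\rm op}\le C$, and the resolvent identity yields

$$\|S_w-S_{w'}\|_{\rm op}\le C\sum_j|1/w_j-1/w_j'|. \tag{8}$$

Evaluating the quadratic criterion at its minimizer gives, with $0/0=0$,

$$\langle v,(I-S_w)v\rangle_n=\min_{g\in\mathscr G}\Big\{\|v-g\|_n^2+\sum_jw_j|f_j|_H^2\Big\},\qquad
\langle v,S_tv\rangle_n=\sup_{g\in\mathscr G}\frac{\langle v,g\rangle_n^2}{\|g\|_n^2+tJ_2(g)^2}. \tag{9}$$

**The population smoother.** Let $x\sim F$ and $\zeta=\Psi(x)$. Define

$$K(t)=\min_{f\in H}\big[\mathrm E\{x-f(\zeta)\}^2+t|f|_H^2\big],$$

a quadratic version of Peetre's $K$-functional [1]. Let $f_t$ be the minimizer. Put $\rho_t(x)=x-f_t\{\Psi(x)\}$ and $B(t)=\mathrm E\rho_t(x)^2$. The normal equation is

$$\mathrm E\{\rho_t(x)f(\zeta)\}=t\langle f_t,f\rangle_H,\qquad f\in H. \tag{10}$$

In particular, $\mathrm E\rho_t(x)=\mathrm Ef_t(\zeta)=0$.

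The map $f\mapsto f(\zeta)-\mathrm Ef(\zeta)$ from $\bar H$ to the centered elements of $L^2(F)$ is compact and has dense range. Let $\mu_k>0$ be its squared singular values, and let $a_k$ be the coordinates of $x$ in the corresponding basis. Then $\sum a_k^2=1$ and

$$K(t)=\sum_k\frac{a_k^2\,t}{t+\mu_k},\qquad B(t)=\sum_k\frac{a_k^2\,t^2}{(t+\mu_k)^2}.$$

Hence $B\le K\le1$, the function $B$ is continuous and increasing, and $K(t)\to0$ as $t\to0$. Moreover,

$$\frac{K(t)}t=\frac{K(s)}s+\int_t^s\frac{B(u)}{u^2}\,du,\qquad 0<t\le s. \tag{11}$$

Let $\kappa(t)\ge1$ be the smallest constant such that $\|f\|_\infty^2\le\kappa(t)\{\mathrm Ef(\zeta)^2+t|f|_H^2\}$ for all $f\in H$. For $t\le1$,

$$\kappa(t)\le C/t\ \text{ for every }\Psi,\qquad \kappa(t)\le CN\ \text{ for }\Psi=\Phi. \tag{12}$$

The first bound follows from (6). For the second, the density of $\Phi(x)$ is bounded below under both laws in (C.3). The Sobolev inequality on intervals of length $1/N$ gives $\|f\|_\infty^2\le CN\{\int f^2+N^{-2\ell}\int(f^{(\ell)})^2\}$, and the bound follows.

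Finally, define

$$g_t=b_0+\sum_j\beta_jf_t(\zeta_j)+\boldsymbol z^\top\boldsymbol\alpha_0\in\mathscr G,\qquad \rho=g_0-g_t=\sum_j\beta_j\rho_t(x_j).$$

By independence, $\mathrm E\rho^2=|\boldsymbol\beta|^2B(t)$ and $\mathrm E\rho^2+tJ_2(g_t)^2=|\boldsymbol\beta|^2K(t)$.

### A.2. A general upper bound

**Proposition 1.** *Assume (C.1) and (C.3), with $g_0$ and $\boldsymbol z$ otherwise arbitrary. Let $t=t_n\to0$. Let $g^*=g_n^*\in\mathscr G$ and $\delta_n$ be deterministic, with*

$$\mathrm E(g_0-g^*)^2+tJ_2(g^*)^2+N/n\le\delta_n^2 .$$

*Then $\|\hat g_n-g_0\|_n=O_P(\delta_n)$ for a deterministic sequence $\tau_n$.*

**Proof.** We first bound $\mathrm{tr}\,S_t$ by piecewise polynomial approximation, in the manner of [2]. Let $1\le m\le n$. For each $j$, split $[0,1]$ into at most $2m$ intervals, each of length at most $1/m$ and each containing at most $2n/m$ of the $\zeta_{ij}$. By Taylor's formula, every $f(\zeta_j)$ lies within $\sqrt2\,m^{-\ell}|f|_H$, in the norm $\|\cdot\|_n$, of a piecewise polynomial of degree less than $\ell$.

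Suppose that $v$ is orthogonal to all these piecewise polynomials and to the scalar covariates. Then $|\langle v,g\rangle_n|\le\sqrt2\,m^{-\ell}\|v\|_nJ(g)$, so (9) gives

$$\langle v,S_tv\rangle_n\le2d(N/m)^{2\ell}\|v\|_n^2.$$

Thus at most $2d\ell m+p$ eigenvalues of $S_t$ exceed $2d(N/m)^{2\ell}$. All eigenvalues are at most one, so summation gives $\mathrm{tr}\,S_t\le CN$.

By the Hanson–Wright inequality, $\langle\epsilon,S_t\epsilon\rangle_n\le C_1^2N/n$ with high probability, for some constant $C_1$. On this event, (9) gives

$$|\langle\epsilon,g\rangle_n|\le C_1\delta_n\{\|g\|_n+\sqrt t\,J(g)\}\quad\text{for all }g\in\mathscr G.$$

Take $\tau^2=2C_1\delta_n\sqrt t$. Comparing the criterion (3) at $\hat g_n$ and at $g^*$ yields

$$\|\hat g_n-g_0\|_n^2\le\|g^*-g_0\|_n^2+2\tau^2J(g^*)+2C_1\delta_n\|\hat g_n-g^*\|_n .$$

Here $\|g^*-g_0\|_n=O_P(\delta_n)$ and $\tau^2J(g^*)\le C\delta_n^2$. The triangle inequality completes the proof. ∎

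### A.3. A general lower bound

**Proposition 2.** *Assume (1) and (C.1)–(C.3). Along a sequence $n\to\infty$, let $t=t_n$ and $B=B(t)$ satisfy:*

(a) $N\ge n^{1/(2\ell+1)}$ *and* $\{N+\kappa(t)\}\log n=o(n)$;

(b) $B\ge cN/n$;

(c) *there is $L=L_n\to\infty$ with $\|f_t\|_\infty\le L$, $L^2=o(nB)$ and $\mathrm E(x^2;|x|>L)=o(B)$.*

*Then there is $c'>0$ such that, along this sequence, $D_n^2\ge c'N/n$ with high probability.*

**Proof.** Note that (a) gives $t\to0$ and $N/n\ge t$. Hence $B\ge ct$.

*Step 1: comparison of norms.* Put $\|g\|_t^2=\mathrm Eg^2+tJ_2(g)^2$. Here and below, expectations of elements of $\mathscr G$ are taken over a new observation. Write

$$g=\tilde b+\sum_j\tilde f_j(\zeta_j)+\boldsymbol z^\top\boldsymbol\alpha,\qquad \tilde f_j=f_j-\mathrm Ef_j(\zeta_j).$$

By (C.2), $\mathrm Eg^2\ge\mathrm E\,\mathrm{var}(g\mid\boldsymbol x)\ge c|\boldsymbol\alpha|^2$. Hence $\mathrm E(g-\boldsymbol z^\top\boldsymbol\alpha)^2\le C\,\mathrm Eg^2$, and independence of the scores gives

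$$|\boldsymbol\alpha|^2+\tilde b^2+\sum_j\mathrm E\tilde f_j(\zeta_j)^2\le C\,\mathrm Eg^2. \tag{13}$$

Thus $\|\cdot\|_t$ is a Hilbert norm on $\mathscr G$, and $g(\boldsymbol x,\boldsymbol z)^2\le C\kappa(t)\|g\|_t^2$ on the support of the covariates.

Let $U_i\in\mathscr G$ represent evaluation at the $i$th observation. Then $\|U_i\|_t^2\le C\kappa(t)$ and $\|\mathrm E(U_1\otimes U_1)\|_{\rm op}\le1$. By Oliveira's inequality and (a), with high probability,

$$\tfrac12\|g\|_t^2\le\|g\|_n^2+tJ_2(g)^2\le\tfrac32\|g\|_t^2\quad\text{for all }g\in\mathscr G. \tag{14}$$

*Step 2: the bias at equal weights.* We compare sample and population fits, as is customary for kernel ridge regression [3,6]. Let $\bar g$ be the fit to the noiseless responses $g_0$ with all weights equal to $t$. Put $\Delta=\bar g-g_t$, and let $\boldsymbol\alpha_\Delta$ be its coefficient of $\boldsymbol z$.

By (10) and independence, $\mathrm E(\rho\Delta)=tJ_2(g_t,\Delta)+\boldsymbol\alpha_\Delta^\top\mathrm E(\boldsymbol z\rho)$. By (7), $\langle\rho-\Delta,\Delta\rangle_n=tJ_2(\bar g,\Delta)$. Therefore

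$$\|\Delta\|_n^2+tJ_2(\Delta)^2=\{\langle\rho,\Delta\rangle_n-\mathrm E(\rho\Delta)\}+\boldsymbol\alpha_\Delta^\top\mathrm E(\boldsymbol z\rho). \tag{15}$$

The term in braces is at most $\|\Delta\|_t\|W\|_t$, where $W$ is the centered average of the elements $\rho(\boldsymbol x_i)U_i$. We have

$$\mathrm E\|W\|_t^2\le C\kappa(t)B/n=o(B).$$

For the last term in (15), fix $f\in H$. By (10),

$$|\mathrm E\{\rho_t(x)f(\zeta)\}|\le\sqrt{tK(t)}\,|f|_H=o(\sqrt B).$$

The functions $f\circ\Psi$ are dense in $L^2(F)$, so the unit vectors $\rho_t/\sqrt B$ converge weakly to zero. Testing against the coordinates of $\mathrm E(\boldsymbol z\mid x_j)$ gives $\mathrm E(\boldsymbol z\rho)=o(\sqrt B)$. Now (13)–(15) imply $\|\Delta\|_t=o_P(\sqrt B)$, and hence $\|\Delta\|_n=o_P(\sqrt B)$.

Next let $\rho^\circ=\rho\,1\{\max_j|x_j|\le L\}$. By (c), $|\rho^\circ|\le CL$, and $|\rho_t(x)|\le2|x|$ when $|x|>L$. It follows that

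$$\mathrm E\rho^2-\mathrm E(\rho^\circ)^2\le C\{\mathrm E(x^2;|x|>L)+B\Pr(|x|>L)\}=o(B),$$

and that $\mathrm{var}(\|\rho^\circ\|_n^2)\le CL^2B/n=o(B^2)$. Hence $\|\rho\|_n^2\ge\{1-o_P(1)\}|\boldsymbol\beta|^2B$. Since $(I-S_t)g_0=\rho-\Delta$, with high probability

$$\|(I-S_t)g_0\|_n^2\ge|\boldsymbol\beta|^2B/2. \tag{16}$$

*Step 3: larger weights cannot reduce the order of the bias.* The matrices $S_w$ need not commute, so this requires an argument. Suppose that (14) holds and that $w_j\ge t$ for all $j$. Let $\bar f_j$ be the components of the noiseless fit with weights $w$, and let $r=(I-S_w)g_0$.

For $v\in\mathbb R^n$, let $g^v$ be the fit to $v$ with all weights equal to $t$, and let $f_j^v$ be its components. Applying (7) to each of the two fits gives

$$\begin{aligned}\langle v,(I-S_t)g_0\rangle_n&=\langle(I-S_t)v,r\rangle_n+t\sum_j\langle f_j^v,\bar f_j\rangle_H\\
&=\langle(I-S_t)v,r\rangle_n+\sum_j\frac t{w_j}\langle r,\tilde f_j^v(\zeta_j)\rangle_n .\end{aligned}$$

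By (13), (14) and (7),

$$\|\tilde f_j^v(\zeta_j)\|_n^2\le C\|g^v\|_t^2\le C\{\|g^v\|_n^2+tJ_2(g^v)^2\}=C\langle v,S_tv\rangle_n\le C\|v\|_n^2 .$$

Taking the supremum over $\|v\|_n=1$ gives $\|(I-S_t)g_0\|_n\le C\|r\|_n$. By (16) and (b), with high probability,

$$\|(I-S_w)g_0\|_n^2\ge cN/n\quad\text{whenever }\min_jw_j\ge t. \tag{17}$$

*Step 4: one small weight forces a large variance.* Let $m=\lfloor\eta N\rfloor$, with $\eta\in(0,1)$ to be chosen. Split $[1/4,3/4]$ into $m$ equal intervals. In each, place a rescaled copy of one smooth bump that is supported in the interior and equals one on the middle half.

The density of $\zeta$ is bounded below on $[1/4,3/4]$. By Chernoff's bound and (a), with high probability each middle half contains at least $cn/m$ of the points $\zeta_{1j},\ldots,\zeta_{nj}$, for every $j$. A combination $f$ of the bumps with coefficient vector $\boldsymbol u$ then satisfies

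$$|f|_H^2\le Cm^{2\ell-1}|\boldsymbol u|^2,\qquad \|f(\zeta_j)\|_n^2\ge c|\boldsymbol u|^2/m.$$

The vectors $f(\zeta_j)$ therefore form an $m$-dimensional space $V_j$. By (9),

$$\langle v,(I-S_w)v\rangle_n\le C_2w_jm^{2\ell}\|v\|_n^2,\qquad v\in V_j, \tag{18}$$

where $C_2$ does not depend on $\eta$. Choose $\eta$ so that $C_2\eta^{2\ell}\le1/2$.

If some $w_j\le t$, then by (18) the matrix $S_w$ has at least $m$ eigenvalues of size $1/2$ or more. Together with (17), this shows that with high probability

$$M(w):=\|(I-S_w)g_0\|_n^2+\frac{\sigma^2}n\mathrm{tr}\,S_w^2\ge\frac{cN}n\quad\text{for all }w\in(0,\infty]^d. \tag{19}$$

*Step 5: from risk to loss, uniformly in $w$.* Condition on covariates for which (18) and (19) hold. For fixed $w$,

$$n\{\|\hat g_w-g_0\|_n^2-M(w)\}=\epsilon^\top S_w^2\epsilon-\sigma^2\mathrm{tr}\,S_w^2-2\epsilon^\top S_w(I-S_w)g_0 .$$

We have $\|S_w^2\|_{\rm op}\le1$ and $\|S_w^2\|_{\rm F}^2\le nM(w)/\sigma^2$. The squared Euclidean norm of $S_w(I-S_w)g_0$ is at most $nM(w)$. The Hanson–Wright inequality and the sub-Gaussian tail bound give

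$$\Pr\{\|\hat g_w-g_0\|_n^2<M(w)/2\}\le4e^{-cnM(w)}\le4e^{-cN}.$$

Take a grid of mesh $1/n$ for $(1/w_1,\ldots,1/w_d)\in[0,n^{2\ell+2}]^d$. It has polynomially many points, and $N\ge n^{1/(2\ell+1)}$, so a union bound applies. By (8), moving to the nearest grid point changes the fit by at most $C\|y\|_n/n=O_P(1/n)$. This proves the claim for all $w$ with $\min_jw_j\ge n^{-2\ell-2}$.

Suppose instead that $w_j<n^{-2\ell-2}$ for some $j$, and let $P_j$ project onto $V_j$. Since $(I-S_w)^2\preceq I-S_w$, (18) gives $\|P_j(I-S_w)\|_{\rm op}\le C/n$. As $\hat g_w-g_0=\epsilon-(I-S_w)y$ at the sample points,

$$\|\hat g_w-g_0\|_n\ge\|P_j\epsilon\|_n-C\|y\|_n/n .$$

By the Hanson–Wright inequality, $\min_j\|P_j\epsilon\|_n^2\ge\sigma^2m/(2n)$ with high probability. This covers the remaining weights. ∎

### A.4. The population bias

**Lemma 1.** *Under (C.3), for every scaling function and all $t,T>0$,*

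$$K(t)\ge cT^2\min\Big\{\Pr(3T\le x\le4T),\ \frac t{1-\Psi(T)}\Big\}.$$

**Proof.** If $f_t$ oscillates by at least $T/2$ on $[\Psi(T),1]$, then (6) gives $|f_t|_H^2\ge cT^2/\{1-\Psi(T)\}$.

Otherwise, the values of $f_t\circ\Psi$ on $[T,\infty)$ lie in an interval of length $T/2$. That interval is at distance at least $T/4$ from one of $[T,2T]$ and $[3T,4T]$. The density of $F$ decreases on $(0,\infty)$, so $B(t)\ge(T/4)^2\Pr(3T\le x\le4T)$. ∎

**Lemma 2.** *Let $\Psi=\Phi$. Put $K_0(t)=t^{1/(2\ell)}/\log(1/t)$ for Gaussian scores and $K_0(t)=\{\log(1/t)\}^{1-\nu/2}$ for Student scores. Then $B(t)\asymp K(t)\asymp K_0(t)$ as $t\to0$.*

**Proof.** Let $Q=\Phi^{-1}$ and $\varphi=\Phi'$. By induction, $Q^{(k)}=\pi_k(Q)/\varphi(Q)^k$ for a polynomial $\pi_k$ of degree $k-1$. As $u\to0$, Mills' ratio gives $\varphi\{Q(u)\}\sim u|Q(u)|$ and $|Q(u)|\sim\sqrt{2\log(1/u)}$. Hence

$$Q'(u)\sim\frac1{u\sqrt{2\log(1/u)}},\qquad |Q^{(k)}(u)|\le\frac C{u^k\sqrt{\log(1/u)}}\quad(0<u\le\tfrac12,\ 1\le k\le\ell). \tag{20}$$

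For small $h$, put $\Lambda=\log(1/h)$. Let $Q_h\in H$ equal $Q$ on $[h,1-h]$. Outside this interval, continue it by the Taylor polynomials of degree $\ell-1$ at $h$ and at $1-h$. By (20) and symmetry, $\int_0^1(Q_h^{(k)})^2\le Ch^{1-2k}/\Lambda$ for $1\le k\le\ell$. This and (20) give

$$|Q_h|_H^2\le Ch^{1-2\ell}/\Lambda,\qquad \sup_{u\le h}|Q_h(u)-Q(h)|\le C\Lambda^{-1/2}. \tag{21}$$

*Gaussian scores.* Here $\zeta$ is uniform. Take $h=t^{1/(2\ell)}$. For $u\le h$, (20) gives $|Q(u)-Q(h)|\le C\Lambda^{-1/2}\log(h/u)$. Thus $\int_0^1(Q-Q_h)^2\le Ch/\Lambda$, and (21) yields $K(t)\le Ch/\Lambda$.

Conversely, the Taylor polynomial $\pi$ of $f_t$ at $0$, of degree $\ell-1$, satisfies $\int_0^h(f_t-\pi)^2\le t|f_t|_H^2$. Therefore

$$2K(t)\ge\inf_{\deg\pi<\ell}\int_{h/2}^h(Q-\pi)^2 .$$

By (20), $\sqrt{2\Lambda}\{Q(hu)-Q(h)\}\to\log u$ uniformly on $[1/2,1]$. The logarithm is at a positive $L^2[1/2,1]$ distance from the polynomials of degree less than $\ell$. Hence $K(t)\ge ch/\Lambda$.

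*Student scores.* For the lower bound, use Lemma 1 with $T=\sqrt{2\log(1/t)}$. Then $1-\Phi(T)\le t$, so $K(t)\ge cT^{2-\nu}$.

For the upper bound, take $h=t^{1/(4\ell)}$ and $T'=Q(1-h)\asymp\sqrt{\log(1/t)}$. By (21),

$$K(t)\le C\,\mathrm E(x^2;|x|>T')+Ct^{1/2}\le CK_0(t).$$

*The bias.* Let $b>1$. Identity (11) and the monotonicity of $B$ give

$$B(t)\ge K(t/b)-K(t)/b .$$

As $t\to0$, the ratio $K_0(t/b)/K_0(t)$ tends to $b^{-1/(2\ell)}$ in the Gaussian case and to $1$ in the Student case. A sufficiently large fixed $b$ therefore gives $B(t)\ge cK_0(t)$. The reverse bound follows from $B\le K$. ∎

### A.5. Proofs of the main results

**Proof of Theorem 1.** Choose $t$ so that $N=nr_n^2$. By Lemma 2,

$$B(t)\asymp K(t)\asymp r_n^2=N/n.$$

Part (ii) follows from Proposition 1 with $g^*=g_t$.

For part (i) we check the conditions of Proposition 2. Condition (b) was just shown. Condition (a) follows from (12), using $\nu>4$ in the Student case.

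For (c), fix $s>0$ and let $t\le s$. The criterion defining $K(t)$ is quadratic with minimizer $f_t$, and its value at $f_s$ is at most $K(s)$. Hence

$$\mathrm E\{(f_s-f_t)(\zeta)\}^2+t|f_s-f_t|_H^2\le K(s).$$

By (12), $\|f_t\|_\infty\le\|f_s\|_\infty+\sqrt{CNK(s)}$. Letting $n\to\infty$ and then $s\to0$ shows that $\|f_t\|_\infty^2=o(N)$.

Take $L=\|f_t\|_\infty+N^{1/4}$. Then $L^2=o(N)=o(nB)$. The quantity $\mathrm E(x^2;|x|>L)$ is at most $Ce^{-c\sqrt N}$ for Gaussian scores and $CN^{(2-\nu)/4}$ for Student scores. In both cases it is $o(B)$. ∎

**Proof of Theorem 2.** (i) We first show that $B(t)/t^\gamma$ is unbounded on $(0,1]$. If it were bounded, (11) with $s=1$ would give $K(t)=O\{t\log(1/t)\}$ in the Gaussian case and $K(t)=O(t^\gamma)$ in the Student case.

In the Gaussian case, take $T=\frac14\sqrt{\log(1/t)}$. For small $t$, $\Pr(3T\le x\le4T)\ge T\varphi(4T)\ge c\sqrt t$. Lemma 1 gives

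$$\frac{K(t)}{t\log(1/t)}\ge c\min\Big\{t^{-1/2},\frac1{1-\Psi(T)}\Big\}\to\infty .$$

In the Student case, take $T=\eta t^{-1/\nu}$ with $\eta>0$ fixed. Since $1-\Psi(T)\to0$, Lemma 1 gives $\liminf_{t\to0}K(t)/t^\gamma\ge c\eta^{2-\nu}$, with $c$ independent of $\eta$. Letting $\eta\to0$ shows that $K(t)/t^\gamma\to\infty$. Both cases yield a contradiction.

Let $t_k$ maximize $B(t)/t^\gamma$ over $[1/k,1]$. The maxima tend to infinity and $B\le1$, so $t_k\to0$. Write $t=t_k$ and $B=B(t_k)$. For $u\in[t,1]$ we have $B(u)\le B\cdot(u/t)^\gamma\le Bu/t$. Thus (11) gives

$$K(t)\le t+B\log(1/t). \tag{22}$$

Define

$$\omega=\min\{B/t^\gamma,\log(1/t)\}\to\infty,\qquad n=n_k=\lceil N/(\omega t^\gamma)\rceil .$$

Then $N/n\sim\omega t^\gamma$, and $t\le N/n\le B$ for large $k$. Also $\log n\asymp\log(1/t)$ and

$$nt\ge t^{-\{\gamma+1/(2\ell)-1\}}/\log(1/t).$$

The exponent in braces is positive; in the Student case this is exactly the condition $\nu>4\ell$. So $nt$ exceeds every power of $\log n$. Since $N+\kappa(t)\le C/t$, conditions (a) and (b) of Proposition 2 hold.

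For (c), put $L=\sqrt{B/t}\,\log(1/t)$, so that $L^2=o(nB)$. Because $\mathrm Ef_t(\zeta)=0$, (6) and (22) give

$$\|f_t\|_\infty^2\le CK(t)/t=o(L^2).$$

For large $k$, we have $L\ge\log(1/t)$ in the Gaussian case and $L\ge t^{-1/\nu}\log(1/t)$ in the Student case. In both cases $\mathrm E(x^2;|x|>L)=o(t^\gamma)=o(B)$.

Proposition 2 now gives $D_n^2\ge c\,\omega t^\gamma$ with high probability along $(n_k)$. On the other hand, $s_n^2\sim t^\gamma\omega^{2\ell\gamma/(2\ell\gamma+1)}$. Hence, with high probability,

$$D_n^2/s_n^2\ge c\,\omega^{1/(2\ell\gamma+1)}\to\infty.$$

The last assertion of (i) follows from $s_n\ge n^{-\ell/(2\ell+1)}$.

(ii) Fix a smooth function $\chi$ supported in $[-2,2]$, with $\chi(x)=x$ on $[-1,1]$ and $|\chi(x)|\le|x|$. For large $T$, put $f=T\chi(Q_*/T)$, which vanishes near $0$ and $1$.

On the set $\{|Q_*|\le2T\}$, both $e^{1/u}$ and $e^{1/(1-u)}$ are at most $CT$. Hence $|Q_*^{(k)}|\le CT(\log T)^{2k}$ there. By the chain rule, $|f^{(k)}|\le CT(\log T)^{2k}$ for $k\le\ell$. Thus

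$$K(t)\le4\,\mathrm E(x^2;|x|>T)+CtT^2(\log T)^{4\ell}.$$

Take $T=\log(1/t)$ for Gaussian scores and $T=t^{-1/\nu}$ for Student scores. In both cases $K(t)\le Ct^\gamma\log^{4\ell}(1/t)$.

With $t=(n\log^{4\ell}n)^{-2\ell/(2\ell\gamma+1)}$ we obtain

$$K(t)+N/n\le Cs_n^2(\log n)^{4\ell/(2\ell\gamma+1)}\le Cs_n^2\log^2n,$$

because $2\ell\gamma+1>2\ell$. Apply Proposition 1 with $g^*=g_t$. ∎

**Proof of Theorem 3.** We treat estimated scores, which include the case $\hat x=x$. Let $G_w$ be the matrix $I-S_w$ for the model without $z$, built from the points $\Phi(\hat x_i)$. By (9), $\hat\alpha_w$ minimizes $\langle y-\alpha z,G_w(y-\alpha z)\rangle_n$. Writing $q$ for the vector with entries $q(x_i)$, we get

$$\hat\alpha_w-\alpha_0=\frac{\langle q,G_wq\rangle_n+\langle z^\star,G_wq\rangle_n+\langle z,G_w\epsilon\rangle_n}{\langle z,G_wz\rangle_n}. \tag{23}$$

The denominator is almost surely positive for $n\ge2$, since $G_w$ annihilates only constants. It is at most $\|z\|_n^2$, which is at most $2\mathrm Ez^2$ with high probability.

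The second and third terms of the numerator are conditionally linear forms in the $z_i^\star$ and the $\epsilon_i$, respectively. Apply the sub-Gaussian tail bound on a grid of mesh $1/n$ for $1/w\in[0,n^A]$, and then use (8). This shows that both terms are $O_P(\sqrt{\log n/n})$, uniformly in $w\ge n^{-A}$.

For the first term, (9) gives, for all such $w$,

$$\langle q,G_wq\rangle_n\ge\min_{f\in H}\big[\|q-f\{\Phi(\hat x)\}\|_n^2+n^{-A}|f|_H^2\big]. \tag{24}$$

Let $T=1+2\sqrt{A\log n}$, so that $1-\Phi(T-1)\le n^{-2A}$. Put $\Delta_T=q(3T)-q(2T)$. This equals $T$ for $q(x)=x$ and is of order $1/T$ for $q=\arctan$.

If $|f|_H^2\ge n^A$, the criterion in (24) is at least one. Otherwise, by (6), $f$ oscillates by at most $Cn^{-A/2}\le\Delta_T/2$ on $[\Phi(T-1),1]$ for large $n$. Its values there are then at distance at least $\Delta_T/4$ from one of the sets $q([T,2T])$ and $q([3T,4T])$.

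The fraction of indices with $|\hat x_i-x_i|>1$ is at most $\|\hat x-x\|_n^2=o_P(T^{-\nu})$. So, with high probability, each of $[T,2T]$ and $[3T,4T]$ contains at least $cnT^{-\nu}$ points $x_i$ with $\hat x_i\ge T-1$. The right side of (24) is then at least

$$c\Delta_T^2T^{-\nu}\asymp(\log n)^{-a}.$$

Substituting in (23) proves the claim for $\hat\alpha_w$.

For the estimator (3), comparison with $g=0$ gives $\tau^2|\hat f_1|_H\le\|y\|_n^2$. Its weight therefore satisfies $w\ge\tau^4/(2\|y\|_n^2)$. With high probability this is at least $n^{-4A-1}$ for all $\tau\ge n^{-A}$. The claim follows from the first part, with $4A+1$ in place of $A$. ∎

**Proof of Corollary 1.** The enlarged class $\mathscr G$ contains $g_0$. Proposition 1 does not require (C.2), so it applies with $g^*=g_0$, $t=n^{-2\ell/(2\ell+1)}$ and $\delta_n^2=Ct$. ∎
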